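# Separating Clique Inequalities for Stable Multi-Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how hard it is to separate the clique inequalities of the stable multi-set polytope, each taken with its best right hand side. Koster and Zymolka found this right hand side for cliques with a single edge bound and left the general case open.

For complete graphs with edge bounds from a fixed finite set, we prove a dichotomy. If no odd value lies below the largest value, the whole polytope can be separated in polynomial time. Otherwise, clique separation is $\Sigma_2^p$-complete. Our main result concerns two bounds $\beta<\beta'$ with $\beta$ odd, and measures violations from the point with all coordinates $\lfloor\beta/2\rfloor$. Under randomized quasi-polynomial reductions, it remains $\Sigma_2^p$-hard to detect violations by an arbitrarily large constant factor. On the same inputs, one $\mathcal{NP}$ query detects violations by more than $1+\ln n$.

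The hardness results also hold for the rank inequalities of the stable set polytope and for the Hall ratio of a graph.

*Keywords:* stable multi-sets, separation, polynomial hierarchy, Hall ratio

## 1 Introduction

A stable multi-set assigns non-negative integers to the vertices of a graph, subject to a bound at each vertex and a bound on the sum along each edge. Koster and Zymolka [11] introduced this generalization of stable sets and carried the cycle and clique inequalities over to it. For a complete graph whose edges all have the same odd bound, and whose vertex bounds are at least half of it, they showed that the model and clique inequalities describe the polytope completely. In that case a violated clique inequality is found by sorting.

For unequal edge bounds they obtained no formula for the right hand side, and their paper ends with the remark that this makes separation more complex. We show that the difficulty goes beyond the missing formula. Already for complete graphs with edge bounds 3 and 4, separation is complete for $\Sigma_2^p$, the second level of the polynomial hierarchy. Unless the hierarchy collapses, polynomially many calls to an exact integer programming solver do not suffice to separate, although each right hand side costs only one such call.

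In a cutting plane method it is often enough to find inequalities that are violated by a wide margin. Our main purpose is to show that, for two edge bounds of which the smaller is odd, no constant factor is wide enough to leave the second level. The reduction for this result is randomized and takes quasi-polynomial time.

Section 2 reviews the related work on stable sets, and Section 3 defines the separation problem. In Section 4 we classify the finite sets of edge bounds for which exact separation on complete graphs is $\Sigma_2^p$-complete. Section 5 treats approximate separation and contains most of the work. Section 6 compares the cases and lists open questions.

All graphs are simple. For a graph $H$ and $U\subseteq V(H)$, let $s_H(U)$ be the largest size of a stable set inside $U$. We omit the index when the graph is clear and put $s(H)=s_H(V(H))$. For a vector $x$, let $x(U)=\sum_{v\in U}x_v$. The all-ones vector is $\mathbf 1$. The *join* of disjoint graphs is obtained by adding all edges between different ones. Quasi-polynomial means $\exp((\log n)^{O(1)})$, and a randomized reduction may err on either side with probability $o(1)$.

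## 2 Preliminaries: Rank Inequalities for Stable Sets

The *rank inequalities* of the stable set polytope of $H$ are $x(U)\le s(U)$ for $U\subseteq V(H)$. A vector $x\ge0$ satisfies all of them if and only if
$$\rho(H,x):=\max_{U\ne\emptyset}\frac{x(U)}{s(U)}$$
is at most 1. The number $\rho(H,\mathbf 1)$ is the *Hall ratio* of $H$.

Coniglio and Gualandi [3] treat the separation of rank inequalities by bilevel programming. Lodi, Ralphs and Woeginger [13] studied the bilevel nature of separation in general and proved $\Sigma_2^p$-completeness for a class of vehicle routing inequalities. For the Hall ratio, strong inapproximability at the first level of the hierarchy follows from the work of Feige and Kilian [6]. Such results do not exclude an efficient algorithm with an $\mathcal{NP}$ oracle. For stable multi-sets, Koster and Zymolka [12] discuss polynomial separation of cycle inequalities and derive a valid right hand side for cliques. We know of no published second-level hardness result for clique or rank separation, or for the Hall ratio.

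The Hall ratio is within a logarithmic factor of the fractional chromatic number, which can be computed with an $\mathcal{NP}$ oracle. Hard instances for large factors must therefore include graphs on which the two parameters are far apart. Such graphs were found by Blumenthal et al. [2] and by Dvořák, Ossona de Mendez and Wu [4]. From [2] we take the idea of joining graphs whose critical subgraphs have very different sizes. The use of pseudorandom encodings to create gaps at the second level goes back to Umans [17].

For exact separation we use the following form of the generalized node deletion problem.

**Proposition 2.1 (Rutenburg [16])** *Given a graph $H$ and integers $A,h$, it is $\Sigma_2^p$-complete to decide whether some $U\subseteq V(H)$ has $|U|>h$ and $s(U)\le A$.*

## 3 Problem Description

An instance consists of a graph $G=(V,E)$ and non-negative integers $\alpha_v$, $v\in V$, and $\beta_{vw}$, $vw\in E$. The *model inequalities* are
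$$0\le t_v\le\alpha_v\quad(v\in V),\qquad t_v+t_w\le\beta_{vw}\quad(vw\in E).$$
They define the polytope $T_{LP}$. Its integer points form the set $T$ of *stable multi-sets*, and $T_{IP}=\operatorname{conv}(T)$.

**Definition 3.1** *The clique inequality of a clique $Q$ of $G$ is $t(Q)\le r(Q)$, where $r(Q)=\max\{t(Q):t\in T\}$.*

For a finite set $B$ of positive integers, we consider the following problem.

<u>CLIQUE SEPARATION($B$)</u>

**Input:** An instance on a complete graph with all edge bounds in $B$, and a rational point $t^*\in T_{LP}$.

**Question:** Does $t^*$ violate a clique inequality?

The question asks for a set $Q$ such that $t(Q)<t^*(Q)$ for all $t\in T$, so the problem lies in $\Sigma_2^p$. All our hard instances have the following form.

**Definition 3.2** *Fix integers $\beta=2b+1\ge1$ and $\beta'>\beta$. For a graph $H$, the instance $\mathrm{SMS}(H)$ is the complete graph on $V(H)$ with all vertex bounds $\beta$, edge bound $\beta$ on the edges of $H$, and edge bound $\beta'$ on all other pairs.*

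If $\beta'<2\beta$ and $H$ has no isolated vertex, none of the reduction rules in [11, Section 4] applies to $\mathrm{SMS}(H)$. The graphs in our hardness proofs are joins and have no isolated vertices.

## 4 Exact Separation

We first relate the clique inequalities of $\mathrm{SMS}(H)$ to the rank inequalities of $H$. The argument is of the kind used by Nemhauser and Trotter [15].

**Lemma 4.1** *Let $x\in[0,\frac12]^{V(H)}$. The point $b\mathbf 1+x$ satisfies the model inequalities of $\mathrm{SMS}(H)$. It violates a clique inequality if and only if $\rho(H,x)>1$.*

**Proof.** The first statement is immediate. Adding the incidence vector of a stable set of $H$ to $b\mathbf 1$ gives a stable multi-set. Hence $r(Q)\ge b|Q|+s(Q)$, and a violated clique inequality implies $\rho(H,x)>1$.

Conversely, let $Q$ be inclusion-minimal with $x(Q)>s(Q)$. For a stable set $I\subseteq Q$, let $N(I)$ be its set of $H$-neighbors in $Q$. Suppose that $|N(I)|<|I|$, and let $Q'=Q\setminus(I\cup N(I))$. Then $x(Q)\le|I|+x(Q')$ and $s(Q)\ge|I|+s(Q')$, contrary to minimality. So $|N(I)|\ge|I|$ for every stable $I\subseteq Q$.

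For $t\in T$ and $j\ge1$, let $I_j=\{v\in Q:t_v\ge b+j\}$ and $D_j=\{v\in Q:t_v\le b-j\}$. Each $I_j$ is stable, and $N(I_{j+1})\subseteq D_j$. Therefore
$$t(Q)-b|Q|=|I_1|+\sum_{j\ge1}\bigl(|I_{j+1}|-|D_j|\bigr)\le s(Q).$$
Thus $r(Q)=b|Q|+s(Q)$, and the clique inequality of $Q$ is violated. ■

**Theorem 4.2** *Let $B$ be a finite set of positive integers.*

*(i) If no odd element of $B$ is smaller than $\max B$, then optimization and separation over $T_{IP}$ take polynomial time on complete graphs with edge bounds in $B$, and* CLIQUE SEPARATION($B$) *is in $\mathcal{NP}$.*

*(ii) Otherwise,* CLIQUE SEPARATION($B$) *is $\Sigma_2^p$-complete.*

**Proof.** (i) If all edge bounds are even, then $T_{LP}$ is integral on any graph (cf. [11, Theorem 5.6]). Indeed, at an extreme point each component of the graph of tight edges contains a vertex at one of its bounds or an odd cycle. On such a cycle, $2t_v$ is an alternating sum of edge bounds.

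Now let $\max B=2b+1$ be the only odd element. Since the graph is complete, at most one coordinate of a solution exceeds $b$. Enumerate a vertex $u$ and a feasible value $j\le 2b+1$ for it. Remove $u$, and replace every other vertex bound by $\min\{\alpha_v,b,\beta_{uv}-j\}$. The odd edge bounds are then redundant, so a linear program solves the remaining problem. Hence optimization, and with it the computation of $r(Q)$, is polynomial. Separation over $T_{IP}$ follows by [8].

(ii) Take an instance $(H_0,A,h)$ of Proposition 2.1 with $n_0$ vertices. We may assume $1\le A\le n_0$ and $0\le h<n_0$. Let $H$ be the join of $H_0$ and a cycle $Z$ of length $2A+1$. With $\delta=1/((2A+1)n_0)$, set
$$x_v=\delta\quad(v\in V(H_0)),\qquad x_v=\frac{A-h\delta}{2A+1}\quad(v\in Z).$$
If a non-empty set $U$ misses a vertex of $Z$, then $|U\cap Z|\le2s(U)$, and
$$x(U)\le\frac{2A\,s(U)+1}{2A+1}\le s(U).$$
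If $U=Z\cup U_0$ with $U_0\subseteq V(H_0)$, then $s(U)=\max\{A,s(U_0)\}$ and $x(U)=A+(|U_0|-h)\delta<A+1$. In this case $x(U)>s(U)$ holds exactly when $|U_0|>h$ and $s(U_0)\le A$. Lemma 4.1, with $\beta<\beta'$ in $B$ and $\beta$ odd, completes the proof. ■

By the equivalence of optimization and separation [8], in case (ii) it is also $\Sigma_2^p$-hard, under Turing reductions, to optimize over the model and clique inequalities. The integer program that they relax can be solved with an $\mathcal{NP}$ oracle.

## 5 Approximate Separation

The violations in the last proof are tiny. For a factor $\kappa\ge1$ and fixed $\beta,\beta'$ as in Definition 3.2, we now consider a promise problem.

<u>$\kappa$-CLIQUE SEPARATION</u>

**Input:** An instance $\mathrm{SMS}(H)$ and a rational vector $x\in[0,\frac12]^{V(H)}$.

**Yes:** Even the point $b\mathbf 1+x/\kappa$ violates a clique inequality.

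**No:** The point $b\mathbf 1+x$ satisfies all clique inequalities.

By Lemma 4.1, the two cases are $\rho(H,x)>\kappa$ and $\rho(H,x)\le1$. The standard comparison of the Hall ratio with the fractional chromatic number limits the factor for which we can expect hardness.

**Proposition 5.1** *For $\kappa=1+\ln|V(H)|$, one $\mathcal{NP}$ query solves $\kappa$-*CLIQUE SEPARATION.

**Proof.** Ask whether $x/\kappa$ lies in the stable set polytope of $H$. This question is in $\mathcal{NP}$ by Carathéodory's theorem. If $\rho(H,x)>\kappa$, the answer is negative. Let $\rho(H,x)\le1$, and let $w\ge0$ give every stable set weight at most 1. Then
$$w^{\mathsf T}x=\int_0^1x(\{v:w_v>\tau\})\,d\tau\le\int_0^1\min\{|V(H)|,1/\tau\}\,d\tau=\kappa,$$
so the answer is positive. ■

The rest of this section proves hardness for every constant $\kappa$. We would like a set $U$ with a large ratio $x(U)/s(U)$ to encode one assignment of the existential variables of a quantified formula. The obstacle is that $U$ may mix many assignments. We build a graph in which mixing helps only when $U$ is much larger than an honest encoding. We then join $K$ such graphs. Their honest encodings have a common scale and their ratios add up, whereas mixing helps at a different scale in each graph.

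### 5.1 Conditional graphs

Let $\varphi$ be a 3-CNF formula whose variables are divided into *outer* and *inner* ones.

**Proposition 5.2 (Ko and Lin [10]; see also [9])** *There is an $\varepsilon>0$ for which it is $\Sigma_2^p$-hard to distinguish the following cases.*

*Yes: For some outer assignment, every inner assignment leaves at least a fraction $\varepsilon$ of the clauses unsatisfied.*

*No: Every outer assignment extends to a satisfying assignment.*

Let $n\ge4$ be the size of $\varphi$ and $d=\lceil\log_2n\rceil$. After adding dummy variables, an outer assignment is a function $a:\{0,1\}^d\to\{0,1\}$. In a *conditional graph* $H$, every vertex carries $\ell$ conditions of the form $a(z_j)=o_j$, $j=1,\dots,\ell$. The vertices whose conditions all hold for $a$ induce the subgraph $H_a$. The next lemma adapts the constructions of [5, 6].

**Lemma 5.3** *For every integer $K\ge1$ there are constants $\ell$ and $k\ge24$ with the following property, where $M=Kk$. From $\varphi$ one can construct in polynomial time a conditional graph $H$ and a positive integer $A$ such that*

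*(i) $H$ is $M$-colorable, and every $H_a$ has $MA/2$ vertices;*

*(ii) in the yes case, $s(H_a)\le A$ for some $a$;*

*(iii) in the no case, every $H_a$ is $k$-colorable.*

**Proof.** Recall the reduction from 3-SAT to 3-coloring [7]. It has a palette triangle with vertices *true*, *false* and *neutral*. The two literals of each variable form a triangle with *neutral*. Each clause has a gadget of constant size, to which a proper coloring of these triangles extends if and only if one of its literals has the color of *true*.

Use this reduction for the inner variables, and represent each outer literal by the palette vertex *true* or *false* according to $a$. For each clause, list the edges of its gadget, of the palette, and of the triangles of its inner variables. Repeat entries so that all lists have the same constant length $g$. Call the entries *slots*, and let $S$ be the set of all slots. The ends of a slot depend on at most one outer variable. Associate this variable with the slot, or an arbitrary one if there is none.

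In the no case, for every $a$ some coloring is proper on all slots. In the yes case, for a suitable $a$, every coloring fails on at least a fraction $\varepsilon/g$ of the slots. This is because a coloring defines an inner assignment which satisfies every clause whose slots are all properly colored.

Choose $\ell\ge2$ with $(1-\varepsilon/g)^\ell\le1/K$, and let $k=6^\ell$. A *view* consists of a slot, a value of its outer variable, and an ordered pair of distinct colors for the resulting two ends. Let $H^0$ have the $\ell$-tuples of views as vertices, with the $\ell$ chosen values as conditions. Two tuples are adjacent if, in some coordinate, their views give different colors to the same vertex.

Every $H^0_a$ has $n_0=(6|S|)^\ell$ vertices. In the no case, applying the six color permutations to a proper coloring, independently in each coordinate, partitions $H^0_a$ into $k$ stable sets. A stable set of $H^0_a$ is consistent with one coloring per coordinate, and its members are determined by their slots. So in the yes case, for a suitable $a$,
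$$s(H^0_a)\le\bigl((1-\varepsilon/g)|S|\bigr)^\ell\le n_0/M.$$

Finally, let $H$ have the vertices $(v,i)$ with $v\in V(H^0)$ and $1\le i\le M$, with the conditions of $v$. Join $(v,i)$ and $(v',i')$ if $vv'\in E(H^0)$ and $i\ne i'$. With $A=2n_0$, (i) and (iii) are clear. In a stable set of $H_a$, the vertices $v$ that occur at least twice are stable in $H^0_a$. Hence $s(H_a)\le n_0+M\,s(H^0_a)$, which gives (ii). ■

### 5.2 Encoding by polynomials

Let $p$ be a prime, $\mathbb F$ the field with $p$ elements, and $m$ a multiple of $p^{2d}$. Define
$$Y=\mathbb F^d\times\mathbb F^d\times\{1,\dots,m/p^{2d}\}.$$
The last factor only serves to make $|Y|=m$. For a vertex $v$ with conditions at $z_1,\dots,z_\ell$ and for $y=(u,w,i)\in Y$, define the linear map $y^v:\mathbb F^{\ell+2}\to\mathbb F^d$ by
$$y^v(\lambda_1,\dots,\lambda_\ell,\mu_0,\mu_1)=\sum_{j=1}^\ell\lambda_jz_j+\mu_0u+\mu_1w.$$
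It maps the unit vector $e^j$ to $z_j$ for $j\le\ell$. Let $\Theta$ be the set of arguments with $\mu_0\ne0$.

For $\theta\in\Theta$ and uniformly random $y$, the point $y^v(\theta)$ is uniform in $\mathbb F^d$. Two such points are independent if their ratios $\mu_1/\mu_0$ differ. In particular, every $z\in\mathbb F^d$ is the image of exactly $\Omega=|\Theta|m/p^d$ pairs $(y,\theta)\in Y\times\Theta$.

**Lemma 5.4** *Fix $v$, and let $X\subseteq Y$ have size $\eta m$. The function*
$$\psi(z)=\Omega^{-1}\,\bigl|\{(y,\theta)\in X\times\Theta:y^v(\theta)=z\}\bigr|$$
*has values in $[0,1]$. For uniform $z$, it has mean $\eta$ and variance at most $\eta/p$.*

**Proof.** Only the variance needs an argument. Let $f=\psi-\eta$ and $\bar f(y)=\mathbb E_\theta f(y^v(\theta))$. Two random elements of $\Theta$ have the same ratio with probability $1/p$. By independence in the other cases, $\mathbb E\bar f^2\le\mathbb Ef^2/p$. Hence
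$$\mathbb Ef^2=\mathbb E[\psi f]=\mathbb E_y[\mathbf 1_X(y)\bar f(y)]\le\sqrt{\eta\,\mathbb Ef^2/p}.\qquad■$$

Below, degree means total degree. We repeatedly use that distinct polynomials of degree at most $d$ agree on at most a fraction $d/p$ of all points. The *agreement* of $f:\mathbb F^d\to\mathbb F$ on a line is the largest fraction of the line on which $f$ equals a univariate polynomial of degree at most $d$. We need a weak form of the low-degree test.

**Proposition 5.5 (Arora and Sudan [1])** *There is a constant $c$ such that the following holds for $d\ge2$, $0<\delta\le\frac12$ and $p\ge(d/\delta)^c$. If the average agreement of $f:\mathbb F^d\to\mathbb F$ over all lines is at least $\delta$, then $f$ equals some polynomial of degree at most $d$ on at least a fraction $(\delta/d)^c$ of $\mathbb F^d$.*

The passage from this statement to lists is a standard technique. We prove the version that we use.

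**Lemma 5.6** *There is a constant $c'\ge1$ such that the following holds for integers $J\ge d$ and primes $p\ge J^{c'}$. Let $P(z)\subseteq\mathbb F$ have at most $J$ elements for each $z\in\mathbb F^d$. Then there is a set $\Lambda$ of polynomials on $\mathbb F^d$ of degree at most $d$ such that, for every $v$, all but at most a fraction $1/J$ of the $y\in Y$ have the following two properties.*

*(a) If a polynomial $\sigma$ on $\mathbb F^{\ell+2}$ of degree at most $d$ satisfies $\sigma(\theta)\in P(y^v(\theta))$ for at least a fraction $1/J$ of the $\theta\in\Theta$, then $\sigma=g\circ y^v$ for some $g\in\Lambda$.*

*(b) For at most a fraction $1/J$ of the $\theta\in\Theta$, two distinct members of $\Lambda$ agree at $y^v(\theta)$.*

**Proof.** Set $\delta=1/(8J^3)$ and $\gamma=(\delta/d)^c$. Every lower bound on $p$ used below is at most a fixed power of $J$, and this determines $c'$.

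Let $\Lambda$ consist of the polynomials $g$ of degree at most $d$ with $g(z)\in P(z)$ for at least a fraction $\gamma/2$ of all $z$. There are at most $Jp^d$ pairs $(z,o)$ with $o\in P(z)$. By inclusion and exclusion, the graphs of $h=\lceil4J/\gamma\rceil$ members of $\Lambda$ would cover at least $(h\gamma/2-h^2d/p)p^d>Jp^d$ of them. So $|\Lambda|\le4J/\gamma$.

Let $P'(z)=P(z)\setminus\{g(z):g\in\Lambda\}$. For $j=1,\dots,J$, let $f_j(z)$ be the $j$-th element of $P'(z)$ if there is one, and the $(d+1)$-th power of the first coordinate of $z$ otherwise. Any polynomial of degree at most $d$, whether in $\Lambda$ or not, agrees with $f_j$ on a fraction less than $\gamma/2+(d+1)/p\le\gamma$. By Proposition 5.5, each $f_j$ has average agreement less than $\delta$ on lines.

Fix $v$. Let $e(y)$ be the maximum, over all $\sigma$ of degree at most $d$, of the fraction of $\theta\in\Theta$ with $\sigma(\theta)\in P'(y^v(\theta))$. Partition $\Theta$ into the lines on which only $\mu_1$ varies. For random $y=(u,w,i)$ with $w\ne0$, each of them is mapped to a uniformly random line of $\mathbb F^d$. Hence $\mathbb E\,e(y)\le J\delta+1/p$. By Markov's inequality, $e(y)\ge1/(2J)$ has probability at most $1/(2J)$.

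Let $e(y)<1/(2J)$, and let $\sigma$ satisfy the hypothesis of (a). Then $\Lambda\neq\emptyset$, and $\sigma$ agrees with some $g\circ y^v$, $g\in\Lambda$, on at least a fraction $1/(2J|\Lambda|)>2d/p$ of $\Theta$. Since $\Theta$ contains at least half of $\mathbb F^{\ell+2}$, the two polynomials are equal. This gives (a).

The points where two members of $\Lambda$ agree have density at most $|\Lambda|^2d/p\le1/(2J^2)$. By Markov's inequality, (b) fails with probability at most $1/(2J)$. ■

### 5.3 A graph for one scale

Fix $K$, and take $H,A,k,M,\ell$ from Lemma 5.3. Let $\nu=|V(H)|$. The construction depends on an integer $C\ge\max\{\nu,n\}$. Set
$$J=C^4,\qquad R=C^5,$$
and let $p$ be the least prime with $p\ge J^{c'}$. Let $q$ be the number of polynomials of degree at most $d$ in $\ell+2$ variables over $\mathbb F$, so that
$$\log q\le(d+1)^{\ell+2}\log p.\tag{1}$$
Let $m$ be any multiple of $p^{2d}$ with $\log m\le\sqrt C$.

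Obtain $H'$ from $H$ by replacing each vertex by a clique of $R$ copies, which inherit its neighbors and conditions. Then $H'$ has at most $CR$ vertices and is $MR$-colorable. Also $s(H'_a)=s(H_a)$, and in the no case each $H'_a$ is $kR$-colorable.

We define a random graph $\Gamma$ as follows.

* A *site* is a pair $(v,y)\in V(H')\times Y$. The vertices of $\Gamma$ at this site are the triples $(v,y,\sigma)$, where $\sigma$ is a polynomial on $\mathbb F^{\ell+2}$ of degree at most $d$ with $\sigma(e^j)=o_j$ for each condition $a(z_j)=o_j$ of $v$.
* A *link* is an unordered pair $\{(v,y,\theta),(v',y',\theta')\}$ with $vv'\in E(H')$, $\theta,\theta'\in\Theta$ and $y^v(\theta)=(y')^{v'}(\theta')$. Each link is made *active* independently with probability $\pi=C/(|\Theta|\Omega)\le1$.
* A *contact* is such a link together with vertices $(v,y,\sigma)$ and $(v',y',\sigma')$ that satisfy $\sigma(\theta)=\sigma'(\theta')$. It is active if its link is. Two vertices are adjacent if there is an active contact between them.

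Give every vertex of $\Gamma$ the weight $x=1/(MR)$.

**Proposition 5.7** *With probability $1-o(1)$ as $n\to\infty$, the following statements hold.*

*(i) $x(U)\le s(U)$ for all $U\subseteq V(\Gamma)$, and $x(V(\Gamma))\le\nu qm/M$.*

*(ii) In the yes case, some $U$ has $x(U)=Am/2$ and $s(U)\le2Am$.*

*(iii) In the no case, $x(U)\le\frac3K\,s(U)$ for every $U$ with $s(U)\le Cm/M$.*

**Proof.** (i) Projection onto the first coordinate is a homomorphism from $\Gamma$ to $H'$, so $\Gamma$ is $MR$-colorable. It has at most $\nu Rmq$ vertices. Both claims follow.

For the other parts, note that $\log(\nu Rmq)=o(C)$ by (1). For a set $X$ of sites, let $\psi_v$ be the function of Lemma 5.4 for $\{y:(v,y)\in X\}$, and let $\Psi=\sum_v\psi_v$. Then $\mathbb E\Psi=|X|/m$. The expected number of active links inside $X$ is
$$\pi\Omega^2\sum_z\sum_{vv'\in E(H')}\psi_v(z)\psi_{v'}(z)=Cm\;\mathbb E_z\sum_{vv'\in E(H')}\psi_v(z)\psi_{v'}(z).\tag{2}$$

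(ii) Choose $a$ with $s(H'_a)\le A$, and let $\hat a$ be its multilinear extension to $\mathbb F^d$. Define
$$U=\{(v,y,\hat a\circ y^v):v\in V(H'_a),\ y\in Y\}.$$
Then $x(U)=Am/2$, and every active link between two sites of $U$ gives an edge inside $U$.

Let $X$ consist of $2Am$ of these sites. The theorem of Motzkin and Straus [14], applied to the non-negative weights $\psi_v(z)$ on $H'_a$, states that
$$\sum_v\psi_v(z)^2+2\sum_{vv'\in E(H')}\psi_v(z)\psi_{v'}(z)\ge\frac{\Psi(z)^2}{s(H'_a)}.$$
The first sum is at most $\Psi(z)$, and $\mathbb E\Psi=2A$. So (2) is at least $Cm(4A-2A)/2=C|X|/2$. The probability that $X$ contains no active link is thus at most $\exp(-C|X|/2)$. There are only $\exp(o(C)|X|)$ choices of $X$. Hence $s(U)<2Am$ with probability $1-o(1)$.

(iii) We first establish two properties of the active links. We use the Chernoff bound in the following form: a sum of independent $[0,1]$-valued variables with mean at most $\tau/6$ reaches $\tau$ with probability at most $2^{-\tau}$.

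*Property 1. Every non-empty set $X$ of at most $2Rm/C$ sites contains fewer than $12R|X|$ active links.*

Let $\eta=|X|/m$. By Lemma 5.4 and the Cauchy–Schwarz inequality, $\mathbb E\Psi^2\le\eta^2+CR\eta/p$. Since $p\ge C^2$, (2) is at most
$$\frac C2\Bigl(\eta+\frac{CR}p\Bigr)|X|\le2R|X|.$$
So $X$ fails with probability at most $2^{-12R|X|}$. The sum over all $X$ is $o(1)$.

For a partitioned set $W\subseteq V(\Gamma)$, call a contact *crossing* if it joins vertices in different parts of $W$.

*Property 2. Let $W$ be a non-empty partitioned set with at most $C^2$ vertices per site and at most $2R|W|/\pi$ crossing contacts. Then fewer than $12R|W|$ of these contacts are active.*

Each link carries at most $C^4$ of the contacts. So a given partitioned set fails with probability at most $2^{-12R|W|/C^4}=2^{-12C|W|}$. There are at most $|V(\Gamma)|^{2h}=\exp(o(C)h)$ partitioned sets of size $h$, and again the sum is $o(1)$.

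Assume both properties, and let $s(U)\le Cm/M$. By (i), $|U|\le CRm$. We have to show that $|U|\le3kR\,s(U)$.

*Decoding $U$.* Call a site *crowded* if it carries more than $C^2$ vertices of $U$. There are at most $Rm/C$ crowded sites. Let $U_1$ be the part of $U$ at the other sites. For $z\in\mathbb F^d$ and $o\in\mathbb F$, define
$$\phi(z,o)=\Omega^{-1}\bigl|\{((v,y,\sigma),\theta)\in U_1\times\Theta:\ y^v(\theta)=z,\ \sigma(\theta)=o\}\bigr|.$$
Then $\sum_o\phi(z,o)\le|V(H')|\,C^2\le C^3R$. The lists $P(z)=\{o:\phi(z,o)\ge R/C\}$ therefore have at most $J$ elements. Let $\Lambda$ be given by Lemma 5.6.

Call a site *exceptional* if it is crowded or fails (a) or (b) of that lemma. There are at most $Rm/C+CRm/J\le2Rm/C$ exceptional sites. By Property 1, every non-empty set of them has average degree less than $24R$ in the graph of active links. So they can be colored with $24R$ colors, and the vertices at these sites inherit a proper coloring. If $W$ is the part of $U$ at non-exceptional sites, then
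$$|U\setminus W|\le24R\,s(U)\le kR\,s(U).\tag{3}$$

We may assume $W\ne\emptyset$ and partition it as follows. If $\sigma=g\circ y^v$ for some $g\in\Lambda$, put $(v,y,\sigma)$ into the part of one such $g$. Every other vertex is *unexplained* and forms a part of its own.

For $g\in\Lambda$, choose an outer assignment $a$ that equals $g$ at all points of $\{0,1\}^d$ where $g$ is 0 or 1. A vertex $(v,y,\sigma)$ in the part of $g$ satisfies $g(z_j)=\sigma(e^j)=o_j$ for all conditions of $v$, so $v\in V(H'_a)$. As we are in the no case, every part is $kR$-colorable.

*Counting crossing contacts.* Every contact has a point $z=y^v(\theta)$ and a value $o=\sigma(\theta)$. A fixed vertex of $W$ and a fixed $\theta$ occur in at most $\Omega\,\phi(z,o)$ contacts inside $W$. The contacts with $o\notin P(z)$ thus number at most
$$|W|\,|\Theta|\,\Omega R/C=R|W|/\pi.$$
Now consider a crossing contact with $o\in P(z)$. If one of its ends is unexplained, charge it to that end. Otherwise two distinct members of $\Lambda$ agree at $z$, and we charge it to either end. By (a) for unexplained vertices and by (b) for the others, each vertex is charged through at most $|\Theta|/J$ values of $\theta$. These contacts number at most
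$$|W|\,\frac{|\Theta|}J\,\Omega\,C^3R=R|W|/\pi.$$
By Property 2, fewer than $12R|W|$ edges join different parts of $W$.

*Finding a stable set.* In each part, keep one of the $kR$ color classes, chosen uniformly and independently. Then delete one end of every remaining edge. Taking expectations gives
$$s(U)\ge\frac{|W|}{kR}-\frac{12R|W|}{(kR)^2}\ge\frac{|W|}{2kR}.$$
Together with (3), this yields $|U|\le3kR\,s(U)$. ■

### 5.4 Joining the scales

**Theorem 5.8** *Let $\beta$ be odd and $\beta'>\beta$. For every constant $\kappa\ge1$, the problem $\kappa$-*CLIQUE SEPARATION *is $\Sigma_2^p$-hard under randomized quasi-polynomial reductions.*

**Proof.** Choose an integer $K>20\kappa$, and apply Lemma 5.3 to a formula from Proposition 5.2. Define
$$C_1=\max\{\nu,n\},\qquad C_{j+1}=K\nu q_j,$$
where $p_j$ and $q_j$ are the values of $p$ and $q$ that belong to $C_j$. This sequence is increasing. By (1), $\log C_{j+1}\le(\log n)^{O(1)}\log C_j$. Since $K$ is constant, all these numbers are quasi-polynomial in $n$ for $j\le K$, and so is $m=\prod_{j=1}^Kp_j^{2d}$. In particular, $\log m\le\sqrt{C_1}$ for large $n$.

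Construct $\Gamma_1,\dots,\Gamma_K$ with the parameters $C_1,\dots,C_K$ and the common value $m$. With probability $1-o(1)$, all of them satisfy Proposition 5.7. Let $\Gamma$ be their join, and let $x$ collect their weights. For $U\subseteq V(\Gamma)$ and $U_j=U\cap V(\Gamma_j)$, we have
$$x(U)=\sum_jx(U_j),\qquad s(U)=\max_js(U_j).$$

In the yes case, the union of the sets from (ii) has weight $KAm/2$ and stability number at most $2Am$. Hence $\rho(\Gamma,x)\ge K/4$.

In the no case, take any non-empty $U$. By (iii), the indices $j$ with $s(U)\le C_jm/M$ contribute at most $3s(U)$ to $x(U)$ in total. If there are other indices, let $i$ be the largest of them. By (i), $x(U_i)\le s(U)$, and for every $j<i$,
$$x(U_j)\le\frac{\nu q_jm}M=\frac{C_{j+1}m}{KM}\le\frac{C_im}{KM}<\frac{s(U)}K.$$
Altogether, $\rho(\Gamma,x)\le5$.

The vector $x/5$ has entries in $[0,\frac12]$. It satisfies $\rho(\Gamma,x/5)\ge K/20>\kappa$ in the yes case and $\rho(\Gamma,x/5)\le1$ in the no case. By Lemma 4.1, the instance $\mathrm{SMS}(\Gamma)$ with this vector is the required output. ■

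Thus no polynomial algorithm with an $\mathcal{NP}$ oracle separates within a constant factor, unless every problem in $\Sigma_2^p$ can be solved in randomized quasi-polynomial time with such an oracle. The constructions have the same consequences for stable sets.

**Corollary 5.9** *It is $\Sigma_2^p$-complete to decide whether a rational point violates a rank inequality, and whether the Hall ratio of a graph exceeds a given rational number. Approximating the Hall ratio within any constant factor is $\Sigma_2^p$-hard under randomized quasi-polynomial reductions.*

**Proof.** Both decision problems lie in $\Sigma_2^p$, and the proof of Theorem 4.2(ii) shows that the first is hard. Given positive weights $x$ with common denominator $D$, replace each vertex $v$ of $H$ by a clique of size $Dx_v$. The resulting graph has Hall ratio $D\rho(H,x)$. In Theorem 4.2 the denominator is polynomial, and in Theorem 5.8 it is quasi-polynomial. ■

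## 6 Concluding Remarks

On complete graphs, one odd edge bound below the largest bound is enough to move clique separation to the second level of the polynomial hierarchy. Table 1 collects the results. Its last two rows refer to the instances and points of Section 5.

| | No odd bound below the largest | Some odd bound below the largest |
|---|---|---|
| Right hand side $r(Q)$ | polynomial | polynomial with an $\mathcal{NP}$ oracle |
| Membership in $T_{IP}$ | polynomial | in $\mathcal{NP}$ |
| Clique separation | in $\mathcal{NP}$ | $\Sigma_2^p$-complete |
| Any constant factor | – | $\Sigma_2^p$-hard (randomized quasi-polynomial reductions) |
| Factor $1+\ln\lvert V\rvert$ | – | one $\mathcal{NP}$ query |

Table 1: Complete graphs with edge bounds from a fixed finite set

Three questions remain open. We do not know where, between the constants and $1+\ln|V|$, approximate separation leaves the second level. We also do not know whether Theorem 5.8 holds under deterministic polynomial reductions. Randomness enters only through the active links, and the superpolynomial size comes from the encoding by polynomials. Finally, in case (i) of Theorem 4.2 a point violating a clique inequality can be cut off in polynomial time, but we have not settled whether a violated clique inequality itself can be found as quickly.

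## References

[1] S. Arora and M. Sudan. Improved low-degree testing and its applications. *Combinatorica*, 23:365–426, 2003.

[2] A. Blumenthal, B. Lidický, R. R. Martin, S. Norin, F. Pfender, and J. Volec. Counterexamples to a conjecture of Harris on Hall ratio. *SIAM Journal on Discrete Mathematics*, 36:1678–1686, 2022.

[3] S. Coniglio and S. Gualandi. Optimizing over the closure of rank inequalities with a small right-hand side for the maximum stable set problem via bilevel programming. *INFORMS Journal on Computing*, 34:1006–1023, 2022.

[4] Z. Dvořák, P. Ossona de Mendez, and H. Wu. 1-subdivisions, the fractional chromatic number and the Hall ratio. *Combinatorica*, 40:759–774, 2020.

[5] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43:268–292, 1996.

[6] U. Feige and J. Kilian. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57:187–199, 1998.

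[7] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1:237–267, 1976.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer-Verlag, 1988.

[9] I. Haviv, O. Regev, and A. Ta-Shma. On the hardness of satisfiability with bounded occurrences in the polynomial-time hierarchy. *Theory of Computing*, 3:45–60, 2007.

[10] K.-I. Ko and C.-L. Lin. Non-approximability in the polynomial-time hierarchy. Technical report, State University of New York at Stony Brook, 1994.

[11] A. M. C. A. Koster and A. Zymolka. Stable multi-sets. *Mathematical Methods of Operations Research*, 56:45–65, 2002.

[12] A. M. C. A. Koster and A. Zymolka. On cycles and the stable multi-set polytope. *Discrete Optimization*, 2:241–255, 2005.

[13] A. Lodi, T. K. Ralphs, and G. J. Woeginger. Bilevel programming and the separation problem. *Mathematical Programming*, 146:437–458, 2014.

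[14] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[15] G. L. Nemhauser and L. E. Trotter. Vertex packings: structural properties and algorithms. *Mathematical Programming*, 8:232–248, 1975.

[16] V. Rutenburg. Propositional truth maintenance systems: classification and complexity analysis. *Annals of Mathematics and Artificial Intelligence*, 10:207–231, 1994.

[17] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of the 40th IEEE Symposium on Foundations of Computer Science*, pages 465–474, 1999.
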